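\documentclass[10pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cR}{{\cal R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{On the complexity of the operator determinant pencils of a singular multiparameter eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ko\v{s}ir and Plestenjak proved that, in generic coordinates, a singular two-parameter eigenvalue problem with nonzero coprime characteristic polynomials has the same eigenvalues as its system of operator determinant pencils. They proposed an extension to more parameters, and they asked which points on a curve of solutions are eigenvalues of this system. We give lower bounds for both questions when the number $k$ of parameters is allowed to grow. For integer matrices it is PSPACE-complete to decide whether the origin is an eigenvalue of the system. This holds for $2\times2$ problems whose solutions form a single line, and also for problems of order at most $60$ that have no finite solution at all. Computing the nullity of one operator determinant with $2\times 2$ entries is PSPACE-hard as well. Without any assumption from complexity theory, we show that a criterion based on ranks of matrices, with entries of degree polynomial in $k$, needs total size $2^{\Omega(k)}$ on both classes. Size $2^{O(k)}$ suffices.
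\end{abstract}
\end{frontmatter}

\section{Introduction}

A \emph{$k$-parameter eigenvalue problem} is a system
\begin{equation}\label{W}
W_i(\lambda)x_i:=(A_{i0}+\lambda_1A_{i1}+\cdots+\lambda_kA_{ik})x_i=0,\qquad i=1,\ldots,k,\tag{W}
\end{equation}
with complex $n_i\times n_i$ matrices $A_{ij}$. We call $\lambda\in\CC^k$ a \emph{solution} if it is a common zero of the characteristic polynomials $p_i(\lambda):=\det W_i(\lambda)$. Points at infinity are not counted as solutions. The \emph{operator determinant} of the array $[A_{ij}]_{i,j=1}^k$ is
$$\Delta_0=\sum_{\sigma\in S_k}\sgn(\sigma)\,A_{1\sigma(1)}\otimes\cdots\otimes A_{k\sigma(k)},$$
and $\Delta_j$ is obtained by putting $-A_{10},\ldots,-A_{k0}$ in the $j$th column of the array. These matrices have order $N=n_1\cdots n_k$ and define the system
\begin{equation}\label{D}
\Delta_jz=\lambda_j\Delta_0z,\qquad j=1,\ldots,k.\tag{$\Delta$}
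\end{equation}
If $\Delta_0$ is invertible, then the solutions of (\ref{W}) are the joint eigenvalues of (\ref{D}), see Atkinson \cite{Atkinson}. The problem is \emph{singular} if no linear combination of $\Delta_0,\ldots,\Delta_k$ is invertible. In that case we use the notion of an eigenvalue from \cite{KP,MP}, written here for $k$ parameters. The symbol $\cR$ stands for the minimal reducing subspace, which is recalled in Section~\ref{sec:aux}.

\begin{definition}\label{def:eig}
A point $\lambda\in\CC^k$ is an \emph{eigenvalue} of (\ref{D}) if
\begin{enumerate}
\item[a)] $\rank(\Delta_j-\lambda_j\Delta_0)<\max_{t\in\CC}\rank(\Delta_j-t\Delta_0)$ for $j=1,\ldots,k$, and
\item[b)] some vector $z$ satisfies $\Delta_jz=\lambda_j\Delta_0z$ and $z\notin\cR(\Delta_j,\Delta_0)$ for $j=1,\ldots,k$.
\end{enumerate}
\end{definition}

Let $k=2$ and let $p_1,p_2$ be nonzero and coprime. Muhi\v{c} and Plestenjak \cite{MP} proved that the solutions of (\ref{W}) and the eigenvalues of (\ref{D}) coincide when all solutions are simple. Ko\v{s}ir and Plestenjak \cite{KP}, working in generic coordinates, removed the assumption of simplicity. Their paper points to three further questions.

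First, if the solutions contain a curve, then some points of the curve can be eigenvalues of (\ref{D}), and one would like to recognize them from (\ref{W}). The examples in \cite[Section 5]{KP} rule out several natural conditions on the polynomials $p_i$ and on the ranks of the matrices $W_i(\lambda)$. Second, it is conjectured in \cite[Section 6]{KP} that the equivalence extends to more parameters. Third, the proofs rest on Ko\v{s}ir's description \cite{Kosir} of the kernel of $A\otimes D-B\otimes C$ by Kronecker chains, and it is remarked in \cite{KP}, without a formal statement, that this description has no elegant extension to larger $k$.

We prove a lower bound for each question when $k$ grows. Theorem~\ref{thm:pspace} shows that it is PSPACE-complete to decide whether $0$ is an eigenvalue of (\ref{D}). The problem is already hard when all $n_i=2$ and the solutions form a coordinate axis. It is also hard when all $n_i\le60$ and there are no solutions, although the conjectured equivalence would make the answer always negative for such problems. Thus the equivalence fails, and, unless ${\rm P}={\rm PSPACE}$, it cannot be restored by any definition of an eigenvalue of (\ref{W}) that can be checked in polynomial time. Corollary~\ref{cor:nullity} gives the same obstruction to a formula for the dimension of the kernel of an operator determinant. Theorem~\ref{thm:rank} is unconditional: on both classes, every criterion based on ranks has exponential size or exponential degree. None of these bounds can be avoided by a linear substitution of parameters. They do not settle the first question for $k=2$.

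Numerical methods for singular problems are discussed in \cite{HKP,HMP}, and Graf and Townsend \cite{GT} show that (\ref{D}) can be exponentially ill-conditioned. We know of no earlier lower bound for recognizing its eigenvalues in exact arithmetic. The closest results concern other algebraic problems: membership in homogeneous ideals \cite{Mayr}, Betti numbers of varieties \cite{Scheiblechner}, and determinants of large matrices described by circuits \cite{GKP} are all PSPACE-hard. We borrow the simulation of machines by binomial relations from \cite{Mayr,MM}, as well as the familiar idea of computing a polynomial by quadratic equations. The new step is to carry the hardness into the Kronecker structure of (\ref{D}) while the matrices stay small and the set of solutions stays trivial.

Section~\ref{sec:aux} collects the facts on pencils and operator determinants that we need. In Section~\ref{sec:line} we encode divisibility in a commutative algebra by a problem with a line of solutions. In Section~\ref{sec:empty} we remove the solutions without changing the answer. The lower bounds and the matching upper bounds are in Section~\ref{sec:bounds}.

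\section{Auxiliary results}\label{sec:aux}

Every pencil $A-tB$ is strictly equivalent to its Kronecker canonical form (KCF), a direct sum of finite Jordan blocks $J_d(\alpha)$, infinite Jordan blocks, right singular blocks $L_d$, and left singular blocks $L_d^T$, see \cite{Gantmacher}. The rank drops at $t=\alpha$ exactly when a block $J_d(\alpha)$ is present, and then $\alpha$ is a finite eigenvalue of the pencil.

A \emph{null polynomial} is a vector polynomial $z(t)$ with $(A-tB)z(t)\equiv0$. Only the blocks $L_d$ have nonzero null polynomials, namely the multiples of $[1\ t\ \cdots\ t^d]^T$. The \emph{minimal reducing subspace} $\cR(A,B)$ is the sum of the domains of the blocks $L_d$. Equivalently, it is the span of the coefficients of all null polynomials.

\begin{lemma}\label{lem:kcf}
Let $A-tB$ have $N$ columns and let $Az=0$. The following are equivalent:
\begin{enumerate}
\item[a)] $z\in\cR(A,B)$,
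\item[b)] the components of $z$ in all blocks $J_d(0)$ of the KCF vanish,
\item[c)] $z=z(0)$ for a null polynomial $z(t)$ of degree less than $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $t=0$ only the blocks $J_d(0)$ and $L_d$ have a kernel, and the kernel of $L_d$ is spanned by the value of $[1\ t\ \cdots\ t^d]^T$ at $0$. \qed
\end{proof}

For $h\in\CC^k$ we write $\Delta(h)=h_1\Delta_1+\cdots+h_k\Delta_k$. The \emph{union} of two problems in disjoint sets of parameters consists of the equations and parameters of the first one, followed by those of the second one.

\begin{lemma}\label{lem:det}
Operator determinants have the following properties.
\begin{enumerate}
\item[a)] After an invertible substitution $\widetilde\lambda=T\lambda$, the $j$th pencil of (\ref{D}) is a nonzero multiple of $\Delta(h)-t\Delta_0$, where $h$ is the $j$th row of $T$.
\item[b)] Suppose that $W_1,\ldots,W_{k-1}$ do not involve $\lambda_k$, and let $\Delta_0',\ldots,\Delta_{k-1}'$ be their operator determinants. Then
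$$\Delta_j=\Delta_j'\otimes A_{kk}\quad(0\le j<k),\qquad \Delta_k=-\sum_{j=0}^{k-1}\Delta_j'\otimes A_{kj}.$$
\item[c)] For the union of problems with operator determinants $\Delta_j'$ and $\Delta_j''$,
$$\Delta_0=\Delta_0'\otimes\Delta_0'',\qquad \Delta(h',h'')=\Delta'(h')\otimes\Delta_0''+\Delta_0'\otimes\Delta''(h'').$$
\end{enumerate}
\end{lemma}

\begin{proof}
An entry of an operator determinant is the ordinary determinant that we get by selecting, for each $i$, one position in the matrices of the $i$th row. It is therefore enough to take $n_1=\cdots=n_k=1$. Then the identities follow from Cramer's rule if $\Delta_0\ne0$, and in general by continuity. \qed
\end{proof}

Our problems will be of two kinds, for which the choice of coordinates plays no role.

\begin{definition}\label{def:pos}
Problem (\ref{W}) is \emph{positive} if there is a vector $z$ such that $\Delta(h)z=0$ and $z\notin\cR(\Delta(h),\Delta_0)$ for all $h\in\CC^k$, including $h=0$. It is \emph{negative} if $\Delta(h)-t\Delta_0$ has no finite eigenvalue whenever $h_k\ne0$.
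\end{definition}

By Lemmas~\ref{lem:kcf} and \ref{lem:det}a), for a positive problem $0$ is an eigenvalue of (\ref{D}) after every invertible linear substitution. For a negative problem no point satisfies even condition a) of Definition~\ref{def:eig}, because an invertible $T$ has a row with a nonzero last entry.

\begin{lemma}\label{lem:union}
The union of two positive problems is positive. The union of two problems is negative if the second one is negative.
\end{lemma}

\begin{proof}
Let $z'$ and $z''$ be the vectors from Definition~\ref{def:pos} and put $z=z'\otimes z''$. Then $\Delta(h',h'')z=0$ by Lemma~\ref{lem:det}c). Bring $\Delta'(h')-t\Delta_0'$ and $\Delta''(h'')-t\Delta_0''$ to KCF. The pencil $\Delta(h',h'')-t\Delta_0$ becomes a direct sum over pairs of blocks. By Lemma~\ref{lem:kcf}, $z$ has a nonzero component in a summand that belongs to two Jordan blocks for the eigenvalue $0$. In this summand $\Delta_0$ is the identity, so every null polynomial has zero component there. Hence $z\notin\cR(\Delta(h',h''),\Delta_0)$.

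Now let the second problem be negative and let the last entry of $h''$ be nonzero. A shift of $t$ does not change the singular and infinite blocks of a KCF, and $\Delta''(h'')-t\Delta_0''$ has no other blocks. So for each $t_0$ there are invertible $P,Q$ with
$$P(\Delta''(h'')-t_0\Delta_0'')Q=\Delta''(h''),\qquad P\Delta_0''Q=\Delta_0''.$$
It follows that $(I\otimes P)(\Delta(h',h'')-t_0\Delta_0)(I\otimes Q)=\Delta(h',h'')$, and the rank does not depend on $t_0$. \qed
\end{proof}

We will compute in the algebra $\cA_m=\CC[s_1,\ldots,s_m]/(s_1^2,\ldots,s_m^2)$, which has the squarefree monomials as a basis. We identify it with $(\CC^2)^{\otimes m}$ so that multiplication by $s_j$ acts on the $j$th factor as
$$S=\left[\begin{matrix}0&1\\0&0\end{matrix}\right].$$

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[a)] If $F,U\in\cA_m$ and $U\notin F\cA_m$, then there is $p\in\cA_m$ with $Fp=0$ and $Up=s_1\cdots s_m$.
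\item[b)] Let $g_0,\ldots,g_r\in\cA_m$ and denote the additional variables of $\cA_{m+r}$ by $y_1,\ldots,y_r$. Put $F=y_1g_1+\cdots+y_rg_r$ and $U=y_1\cdots y_rg_0$. Then $U\in F\cA_{m+r}$ if and only if $g_0$ lies in the ideal $(g_1,\ldots,g_r)$ of $\cA_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The coefficient of $s_1\cdots s_m$ in a product is a nondegenerate symmetric bilinear form on $\cA_m$, and multiplication by $F$ is self-adjoint for it. Hence $F\cA_m=(\Ker F)^\perp$, and there is $p$ with $Fp=0$ and $Up\ne0$. Choose a term of the lowest degree in $Up$, multiply $p$ by all variables that are missing from this term, and rescale.

b) If $g_0=\sum_iq_ig_i$, then $U=F\sum_iq_i\prod_{j\ne i}y_j$. For the converse, compare the coefficients of $y_1\cdots y_r$ in $U=Fq$. \qed
\end{proof}

\section{Points on a line of solutions}\label{sec:line}

Let $F$ and $U$ be polynomials in $s_1,\ldots,s_m$, each given as a list of terms of positive degree. We allow terms with coefficient zero. Let $\pi$ be the sum of $(\text{degree}-1)$ over all terms of both lists. We build a problem $W[F,U]$ with
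$$k=m+2\pi+3$$
parameters. Each equation introduces one new parameter.

\begin{enumerate}
\item For $i=1,\ldots,m$ take $W_i=\lambda_iI-S$. We say that $\lambda_i$ \emph{represents} $s_i$.
\item Suppose that $\lambda_a$ represents a monomial $M$ and that $b\le m$. To represent $Ms_b$ we add two equations of the form
$$W_i=\lambda_iI-\left[\begin{matrix}0&-\varepsilon_i\lambda_a\\ \lambda_b&\varepsilon_i\end{matrix}\right],$$
one with $\varepsilon_i=1$ and one with $\varepsilon_i=-1$. Both new parameters represent $Ms_b$. We treat the terms separately, so after $\pi$ such steps each of their monomials is represented. Replacing each monomial by a parameter that represents it turns $F$ and $U$ into linear forms $\widehat F(\lambda)$ and $\widehat U(\lambda)$. Let $\kappa(\lambda)=\sum_i\varepsilon_i\lambda_i$, where the sum runs over the $2\pi$ parameters from this step.
\item Take $W_{k-2}=\lambda_{k-2}I-\widehat F(\lambda)S$ and $W_{k-1}=\lambda_{k-1}I-\widehat U(\lambda)S$.
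\item Finally, take
$$W_k=\left[\begin{matrix}\lambda_{k-2}+\kappa(\lambda)&\lambda_k\\-\lambda_{k-1}&1\end{matrix}\right].$$
\end{enumerate}

Each equation in step 2 has one root that computes the product and one unwanted root. We compute every product twice so that $\kappa$ vanishes on the intended roots and excludes all others.

\begin{lemma}\label{lem:line}
The characteristic polynomials of $W[F,U]$ are nonzero, pairwise coprime, and independent of the coefficients of $F$ and $U$. The solutions form the line $\lambda_1=\cdots=\lambda_{k-1}=0$.
\end{lemma}

\begin{proof}
We have $p_i=\lambda_i^2$ in steps 1 and 3, $p_i=\lambda_i(\lambda_i-\varepsilon_i)+\varepsilon_i\lambda_a\lambda_b$ in step 2, and $p_k=\lambda_{k-2}+\kappa(\lambda)+\lambda_{k-1}\lambda_k$. For $i<k$ the polynomial $p_i$ is monic in $\lambda_i$, and $p_k$ is irreducible. So every nonconstant factor of $p_i$ involves $\lambda_i$, which does not occur in $p_1,\ldots,p_{i-1}$.

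At a solution the parameters from steps 1 and 3 vanish, and hence $\varepsilon_i\lambda_i\in\{0,1\}$ in step 2. Then $p_k=0$ gives $\kappa(\lambda)=0$, so these parameters vanish too. Conversely, all $p_i$ vanish on the line. \qed
\end{proof}

The first $k-1$ equations have the form $W_i=\lambda_iI-B_{i0}-\sum_{j<i}\lambda_jB_{ij}$. By induction from Lemma~\ref{lem:det}b), their operator determinants on $X=(\CC^2)^{\otimes(k-1)}$ are $I,\Gamma_1,\ldots,\Gamma_{k-1}$, where
\begin{equation}\label{eq:gamma}
\Gamma_i=I\otimes B_{i0}+\sum_{j<i}\Gamma_j\otimes B_{ij}
\end{equation}
on the first $i$ factors, and $\Gamma_i$ acts trivially on the remaining ones. The same induction shows that the $\Gamma_i$ commute. Write $X=X_0\oplus X_1$, where $X_0$ is their joint root subspace for the eigenvalue $0$ and $X_1$ is the sum of the other joint root subspaces. Put
$$f=\Gamma_{k-2}+\kappa(\Gamma),\qquad u=\Gamma_{k-1}.$$

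\begin{lemma}\label{lem:root}
On $X_1$ the operator $f$ is invertible and $u$ is nilpotent. The space $X_0$ can be identified with $\cA_m[v,w]/(v^2,w^2)$ so that each $\Gamma_i$ is multiplication by an element of the ideal $(s_1,\ldots,s_m)$, and
$$f=vF,\qquad u=wU.$$
\end{lemma}

\begin{proof}
The operators from steps 1 and 3 are nilpotent. In step 2 the Cayley--Hamilton theorem gives $\Gamma_i(\Gamma_i-\varepsilon_iI)=-\varepsilon_i\Gamma_a\Gamma_b$, which is nilpotent, so $\varepsilon_i\Gamma_i$ has its eigenvalues in $\{0,1\}$. Therefore the eigenvalues of $f$ on $X_1$ are positive integers.

We claim that throughout steps 1 and 2 the joint root subspace for $0$ is a copy of $\cA_m$, once the first $m$ equations are in place, and that each $\Gamma_i$ acts on it as the monomial represented by $\lambda_i$. This is clear after step 1. When we add an equation in step 2, the root subspace of the previous operators becomes $\cA_m^2$. By (\ref{eq:gamma}) the new operator acts on it as
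$$B=\left[\begin{matrix}0&-\varepsilon_iM\\ s_b&\varepsilon_i\end{matrix}\right],\qquad\text{and}\qquad
B\left[\begin{matrix}1\\-\varepsilon_is_b\end{matrix}\right]=Ms_b\left[\begin{matrix}1\\-\varepsilon_is_b\end{matrix}\right]$$
because $s_b^2=0$. This vector generates a free submodule of rank one, on which $B$ is the nilpotent element $Ms_b$. On the quotient $B$ acts as $\varepsilon_i-Ms_b$, which is invertible. So the submodule is the new root subspace, and the claim follows.

On this subspace $\widehat F(\Gamma)=F$ and $\widehat U(\Gamma)=U$, while $\kappa(\Gamma)=0$ because its terms cancel in pairs. Step 3 adds two factors $\CC^2$, and we call the action of $S$ on them $v$ and $w$. \qed
\end{proof}

\begin{theorem}\label{thm:encode}
The problem $W[F,U]$ is singular. It is positive if $U\notin F\cA_m$ and negative if $U\in F\cA_m$. Moreover, $\dim\Ker\Delta_k>\dim\Ker(\Delta_k-\Delta_0)$ in the first case, and the two dimensions are equal in the second.
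\end{theorem}

\begin{proof}
Write vectors of $X\otimes\CC^2$ as pairs $(z_1,z_2)$ and put $\gamma=\sum_{j<k}h_j\Gamma_j$. Since $A_{kk}=S$, Lemma~\ref{lem:det}b) gives
\begin{equation}\label{eq:pencil}
(\Delta(h)-t\Delta_0)\left[\begin{matrix}z_1\\z_2\end{matrix}\right]
=\left[\begin{matrix}(\gamma-t)z_2-h_kfz_1\\ h_k(uz_1-z_2)\end{matrix}\right].
\end{equation}
This pencil respects the decomposition $X_0\oplus X_1$. Let $\Omega=s_1\cdots s_m\in X_0$. The vector $(\Omega,0)$ lies in the kernel for all $h$ and $t$, so the problem is singular.

Let $U\notin F\cA_m$. Take $p$ from Lemma~\ref{lem:alg}a) and put $z=(p,w\Omega)\in X_0^2$. Then $fp=0$, $up=w\Omega$, and $\gamma w\Omega=0$, so $\Delta(h)z=0$ for all $h$. Consider the component $(z_1(t),z_2(t))$ in $X_0^2$ of any null polynomial. The first row of (\ref{eq:pencil}) shows that $(t-\gamma)z_2(t)$ vanishes modulo $v$. As $t-\gamma$ is monic in $t$, all coefficients of $z_2(t)$ lie in $vX_0$. Since $w\Omega\notin vX_0$, we get $z\notin\cR(\Delta(h),\Delta_0)$, and the problem is positive.

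If $h_k\neq0$, we may rescale $h$ and $t$ so that $h_k=1$. By (\ref{eq:pencil}) the kernel of $\Delta(h)-t\Delta_0$ is then isomorphic to the kernel of $f+(t-\gamma)u$. This operator is invertible on $X_1$, and therefore
\begin{equation}\label{eq:nullity}
\dim\Ker(\Delta(h)-t\Delta_0)=\dim\Ker\big(vF+(t-\gamma)wU\big)\big|_{X_0}.
\end{equation}

Let $U=Fq$. Put $\cB=\cA_m[w]/(w^2)$, write $\gamma=\gamma_0+v\gamma_1$ with $\gamma_0,\gamma_1\in\cB$, and let $c=(t-\gamma_0)wq$. Since $w^2=0$, we have $c^2=0$ and
$$vF+(t-\gamma)wU=(1-\gamma_1wq)\,F\,(v+c),$$
where the first factor is invertible. An element $x+vy$ with $x,y\in\cB$ is annihilated by $F(v+c)$ exactly when $Fcx=0$ and $F(x+cy)=0$. The first equation is the second one multiplied by $c$. So the dimension in (\ref{eq:nullity}) is $\dim\cB+\dim\Ker F|_{\cB}$ for every $t$, and the problem is negative.

For the last statement take $h=e_k$, so that $\gamma=0$. The automorphism $w\mapsto tw$ of $X_0$ shows that (\ref{eq:nullity}) has the same value for all $t\ne0$. In the positive case it is larger at $t=0$, because $0$ is an eigenvalue. In the negative case it is constant. \qed
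\end{proof}

\begin{example}
For $m=1$, $F=\theta s_1$, and $U=s_1$ we get the four pencils
$$\left[\begin{matrix}\lambda_1&-1\\0&\lambda_1\end{matrix}\right],\quad
\left[\begin{matrix}\lambda_2&-\theta\lambda_1\\0&\lambda_2\end{matrix}\right],\quad
\left[\begin{matrix}\lambda_3&-\lambda_1\\0&\lambda_3\end{matrix}\right],\quad
\left[\begin{matrix}\lambda_2&\lambda_4\\-\lambda_3&1\end{matrix}\right].$$
If $\theta\ne0$, then the $16\times16$ matrix $\Delta_4-t\Delta_0$ has nullity $6$ for all $t$, and (\ref{D}) has no eigenvalues. If $\theta=0$, then the nullity rises to $8$ at $t=0$, and the origin is an eigenvalue.
\end{example}

\section{Problems without solutions}\label{sec:empty}

In view of Lemma~\ref{lem:union}, one positive problem without solutions is enough to remove the line from all problems $W[F,U]$. We construct it with three parameters. Below, $x\cdot y$ and $x\times y$ are the bilinear dot and cross products on $\CC^3$. For vectors, and also for functionals, we write
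$$\xi\wedge\eta=\xi\otimes\eta-\eta\otimes\xi,\qquad \xi\vee\eta=\xi\otimes\eta+\eta\otimes\xi.$$

Let $V=V_0\oplus\cdots\oplus V_4$. Here $V_0$ is spanned by one vector $o$, the spaces $V_1=\{a(p)\}$ and $V_2=\{b(v)\}$ are copies of $\CC^3$, $V_3=\CC^3\otimes V_2$, and $V_4=\CC^3\otimes V_3$. For $x\in\CC^3$ define $N_x:V\to V$ by
$$N_xo=0,\quad N_xa(p)=(x\cdot p)o,\quad N_xb(v)=a(v\times x),\quad N_x(p\otimes\xi)=(x\cdot p)\xi.$$

Let $Z=Z_2\oplus\cdots\oplus Z_5$. Here $Z_2=\{c(v)\}$ is a copy of $\CC^3$, and $Z_3$ is a copy of $\CC^3\otimes\CC^3$ with decomposable elements $d(p,v)$. The space $Z_4$ is the direct sum of a copy of $\CC^3\otimes\CC^3$, with decomposable elements $r(v',v)$, and a copy $\{q(p)\}$ of $\CC^3$. Finally, $Z_5=\CC^3\otimes Z_4$. With $\iota=\sum_{j=1}^3d(e_j,e_j)$ define $M_x:Z\to Z$ by
\begin{gather*}
M_xc(v)=0,\qquad M_xd(p,v)=(x\cdot p)c(v),\qquad M_xr(v',v)=d(v'\times x,v),\\
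M_xq(p)=(x\cdot p)\iota,\qquad M_x(p\otimes\zeta)=(x\cdot p)\zeta.
\end{gather*}
We have $\dim V=43$ and $\dim Z=60$. Consider the problem
\begin{equation}\label{eq:G}
W_1(\lambda)=W_2(\lambda)=I+N_\lambda,\qquad W_3(\lambda)=I+M_\lambda^T.
\end{equation}
In the natural bases its coefficient matrices have entries in $\{0,\pm1\}$. The maps $N_\lambda$ and $M_\lambda$ lower the index of each summand, so $p_1=p_2=p_3=1$.

We regard a vector of $V\otimes V\otimes Z^*$ as a linear map $z:Z\to V\otimes V$, and put
$$P_{xy}=N_x\otimes N_y-N_y\otimes N_x,\qquad \delta_x=N_x\otimes I-I\otimes N_x.$$
Expansion along the third row gives
\begin{align}
-\Delta(x\times y)z&=P_{xy}z-\delta_xzM_y+\delta_yzM_x,\label{eq:Dh}\\
\Delta_0z&=P_{23}zM_1+P_{31}zM_2+P_{12}zM_3.\label{eq:D0}
\end{align}
In (\ref{eq:D0}) the subscripts $1,2,3$ stand for any basis $x_1,x_2,x_3$ of $\CC^3$ with determinant $1$.

\begin{lemma}\label{lem:z}
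There is a map $z:Z\to V\otimes V$ such that $\Delta(h)z=0$ for all $h$,
$$z(c(v))=b(v)\wedge o,\qquad z(d(p,v))=b(v)\wedge a(p),$$
and, modulo $V_3\otimes V_1+V_1\otimes V_3$,
$$z(r(v',v))\equiv b(v)\wedge b(v'),\qquad z(q(p))\equiv0.$$
\end{lemma}

\begin{proof}
We first show that if $i+j\in\{2,3\}$ and $(i,j)\ne(1,1)$, then every alternating bilinear map $\CC^3\times\CC^3\to V_i\otimes V_j$ has the form $(x,y)\mapsto P_{xy}\tau$ with $\tau\in V_{i+1}\otimes V_{j+1}$.

For $i\in\{0,2,3\}$, $\xi\in V_i$, and $p\in\CC^3$ there is $\xi^p\in V_{i+1}$ with $N_x\xi^p=(x\cdot p)\xi$. Let $h=x\times y$. If $i,j\ne1$, the assertion follows from
$$P_{xy}(\xi^p\otimes\eta^{p'})=\big(h\cdot(p\times p')\big)\,\xi\otimes\eta.$$
For $(i,j)=(1,2)$ we use
$$P_{xy}(b(v)\otimes\eta^p)=a\big(v\times(p\times h)\big)\otimes\eta=a\big((pv^T-\tr(pv^T)I)h\big)\otimes\eta$$
and the fact that $C\mapsto C-\tr(C)I$ is a bijection on $3\times3$ matrices. The case $(2,1)$ is symmetric.

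Now define $z$ on $Z_2\oplus Z_3\oplus Z_4$ by the formulas in the statement, with equality in place of $\equiv$. For $\xi,\eta\in V$ we have $\delta_x(\xi\wedge\eta)=N_x\xi\vee\eta-\xi\vee N_x\eta$ and $P_{xy}(\xi\wedge\eta)=N_x\xi\vee N_y\eta-N_y\xi\vee N_x\eta$. Hence
$$P_{xy}(\xi\wedge\eta)-\delta_x(\xi\wedge N_y\eta)+\delta_y(\xi\wedge N_x\eta)=\xi\vee(N_xN_y-N_yN_x)\eta.$$
Take $\xi=b(v)$ and, in turn, $\eta=o$, $a(p)$, $b(v')$. We see that (\ref{eq:Dh}) vanishes on $Z_2\oplus Z_3$ and that its value at $r(v',v)$ lies in $V_2\otimes V_0+V_0\otimes V_2$. The same is true of its value at $q(p)$, because
$$\delta_xz(\iota)=\sum_ja(e_j\times x)\vee a(e_j)-b(x)\vee o=-b(x)\vee o.$$
The sum vanishes since the matrix of $v\mapsto v\times x$ is skew-symmetric.

These values are alternating bilinear functions of $(x,y)$. By the first part of the proof we can cancel them by adding elements of $V_3\otimes V_1+V_1\otimes V_3$ to the values of $z$ on a basis of $Z_4$. After that, for $\zeta$ in a basis of $Z_5$, the expression $\delta_xzM_y\zeta-\delta_yzM_x\zeta$ lies in $\bigoplus_{i+j=3}V_i\otimes V_j$. It is therefore equal to $P_{xy}\tau$ for some $\tau$, and we set $z(\zeta)=\tau$. \qed
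\end{proof}

\begin{lemma}\label{lem:G}
Problem (\ref{eq:G}) is positive.
\end{lemma}

\begin{proof}
Take $z$ from Lemma~\ref{lem:z}. If $z\in\cR(\Delta(h),\Delta_0)$, then Lemma~\ref{lem:kcf}c) and comparison of the coefficients of $t$ show that $\Delta_0z$ is in the range of $\Delta(h)$. We prove that this is impossible for $h\ne0$. In particular $\Delta_0z\ne0$, which also settles $h=0$.

Choose a basis $x_1,x_2,x_3$ with determinant $1$ and $x_1\times x_2=h$. Its dual basis is $p_1=x_2\times x_3$, $p_2=x_3\times x_1$, $p_3=h$. Put $a_j=a(p_j)$, $b_j=b(x_j)$, and $d_{ij}=d(p_i,x_j)$, so that $\iota=d_{11}+d_{22}+d_{33}$. Let $\omega,\alpha_j,\beta_j$ be the functionals on $V$ that are dual to $o,a_j,b_j$ and vanish on $V_3\oplus V_4$. Then
$$\omega N_j=\alpha_j,\qquad \alpha_1N_1=0,\qquad\alpha_1N_2=-\beta_3,\qquad\alpha_1N_3=\beta_2.$$
For $\varphi=\alpha_1\otimes\alpha_1$, $\psi=\omega\vee\alpha_1$, and $\rho=\alpha_2\wedge\alpha_1+\omega\wedge\beta_3$ it follows that
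\begin{align*}
\varphi P_{12}&=0,&\varphi\delta_2&=\alpha_1\wedge\beta_3,&\varphi P_{23}&=\beta_2\wedge\beta_3,\\
\psi P_{12}&=-\alpha_1\wedge\beta_3,&\psi P_{31}&=-\alpha_1\wedge\beta_2,&\psi P_{23}&=\alpha_2\wedge\beta_2+\alpha_3\wedge\beta_3,\\
\psi\delta_1&=0,&\psi\delta_2&=\rho.
\end{align*}

Suppose that $-\Delta(h)u=\Delta_0z$ for a map $u:Z\to V\otimes V$, that is,
\begin{equation}\label{eq:u}
P_{12}u-\delta_1uM_2+\delta_2uM_1=P_{23}zM_1+P_{31}zM_2+P_{12}zM_3.
\end{equation}
Let $\zeta\in Z_4$. Evaluate (\ref{eq:u}) at $p_1\otimes\zeta\in Z_5$ and apply $\varphi$. This gives $(\alpha_1\wedge\beta_3)u\zeta=(\beta_2\wedge\beta_3)z\zeta$. Next evaluate (\ref{eq:u}) at $\zeta$, apply $\psi$, and add the two equations. The terms with $u\zeta$ cancel and we get
\begin{equation}\label{eq:rho}
\begin{split}
\rho uM_1\zeta={}&(\beta_2\wedge\beta_3)z\zeta+(\alpha_2\wedge\beta_2+\alpha_3\wedge\beta_3)zM_1\zeta\\
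&-(\alpha_1\wedge\beta_2)zM_2\zeta-(\alpha_1\wedge\beta_3)zM_3\zeta.
\end{split}
\end{equation}
The right-hand side involves only the components of $z$ listed in Lemma~\ref{lem:z}. Since $(\alpha_i\wedge\beta_j)z(d_{ij})=-2$, we obtain the following values:
$$\begin{array}{c|ccc|c|c}
\zeta&M_1\zeta&M_2\zeta&M_3\zeta&(\beta_2\wedge\beta_3)z\zeta&\text{right side of (\ref{eq:rho})}\\\hline
r(x_3,x_2)&d_{22}&-d_{12}&0&2&-2\\
-r(x_2,x_3)&d_{33}&0&-d_{13}&2&-2\\
q(p_1)&\iota&0&0&0&-4
\end{array}$$
Thus $\rho u(d_{22})=\rho u(d_{33})=-2$ and $\rho u(d_{11})=0$. Now repeat the argument with the basis $x_2,-x_1,x_3$. This leaves $h$, $u$, and $\rho$ unchanged and interchanges $d_{11}$ and $d_{22}$. So $\rho u(d_{11})=-2$, which is a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:empty}
The union of (\ref{eq:G}) and $W[F,U]$ is a singular problem with $m+2\pi+6$ parameters, matrices of order at most $60$, nonzero pairwise coprime characteristic polynomials, and no solutions. It is positive if $U\notin F\cA_m$ and negative otherwise.
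\end{theorem}

\begin{proof}
There are no solutions because $p_1=1$. The operator determinants of $W[F,U]$ have a common null vector, and by Lemma~\ref{lem:det}c) so do those of the union. The rest follows from Lemmas~\ref{lem:union}, \ref{lem:line}, \ref{lem:G} and Theorem~\ref{thm:encode}. \qed
\end{proof}

\section{Complexity of the eigenvalues of (\ref{D})}\label{sec:bounds}

We begin with a general form of a criterion based on ranks. It includes all conditions on the ranks of the matrices $W_i$ at fixed points, and on the ranks of block Toeplitz or Macaulay matrices built from the $A_{ij}$.

\begin{definition}
Fix $k$ and $n_1,\ldots,n_k$. A \emph{rank test} of degree $d$ and size $\sigma$ is a finite list of matrices with $\sigma$ columns in total, whose entries are polynomials of degree at most $d$ in the entries of the $A_{ij}$, together with an arbitrary rule that assigns the answer yes or no to the list of their ranks.
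\end{definition}

\begin{lemma}\label{lem:upper}
There is a rank test of degree $k$ and size at most $(2k+1)N^2$ that decides whether $0$ is an eigenvalue of (\ref{D}). For integer matrices $A_{ij}$ it can be carried out in polynomial space, and for fixed $k$ in polynomial time.
\end{lemma}

\begin{proof}
Let $K$ be the kernel of the matrix $T_0$ obtained by stacking $\Delta_1,\ldots,\Delta_k$, and let $\cR_j=\cR(\Delta_j,\Delta_0)$. By Lemma~\ref{lem:kcf}, condition b) of Definition~\ref{def:eig} implies condition a). A complex vector space is not a finite union of proper subspaces, so $0$ is an eigenvalue if and only if $\dim(K\cap\cR_j)<\dim K$ for all $j$.

The identity $(\Delta_j-t\Delta_0)(z_0+\cdots+t^{N-1}z_{N-1})\equiv0$ is a linear system in $N^2$ unknowns. Let $T_j'$ be its matrix with the equations $T_0z_0=0$ appended, and let $T_j''$ be its matrix with the equations $z_0=0$ appended. By Lemma~\ref{lem:kcf}c), the projection to $z_0$ maps $\Ker T_j'$ onto $K\cap\cR_j$, and its kernel is $\Ker T_j''$. Hence the test is
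$$\rank T_j''-\rank T_j'<N-\rank T_0,\qquad j=1,\ldots,k.$$

Up to sign, each entry of these matrices is $0$, $1$, or a $k\times k$ determinant of input entries, so it can be computed in polynomial time from its position. The rank of an integer matrix of bit length $L$ can be computed in work space polynomial in $\log L$, see \cite{ABO,Borodin}. Here $\log L$ is polynomial in the length of the input, and we recompute an entry whenever it is needed. For fixed $k$ the matrices themselves have polynomial size. \qed
\end{proof}

The next lemma is a version of the classical simulation of machines by binomials, see \cite{Mayr,MM}. We include a proof because we need it in $\cA_m$.

\begin{lemma}\label{lem:tm}
It is PSPACE-hard to decide whether a nonconstant monomial $g_0$ lies in an ideal $(g_1,\ldots,g_r)$ of $\cA_m$, where each $g_i$ is a variable or a difference of two quadratic monomials.
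\end{lemma}

\begin{proof}
Fix a deterministic one-tape machine that decides a PSPACE-complete language, moves its head at every step, and has no transitions from the accepting state. On a given input it stays in the cells $1,\ldots,\ell$, where $\ell$ is polynomial in the length of the input. Take a variable $x_{i,a}$ for ``cell $i$ contains the symbol $a$'' and a variable $\eta_{i,q}$ for ``the head is at cell $i$ in state $q$''. Configurations correspond to the monomials $\eta_{i,q}x_{1,a_1}\cdots x_{\ell,a_\ell}$. Let $g_0$ be the initial configuration. The generators are the variables $\eta_{i,q}$ with $q$ accepting, and the binomials
$$\eta_{i,q}x_{i,a}-\eta_{i\pm1,q'}x_{i,a'}$$
for all transitions within the cells $1,\ldots,\ell$.

If the machine accepts, then consecutive configurations are congruent modulo the ideal and the last one belongs to it. So $g_0$ is in the ideal.

Otherwise, let $\chi$ be the linear functional on $\cA_m$ that equals $1$ on the configurations from which these transitions never lead to the accepting state, and $0$ on all other squarefree monomials. Multiply one of the binomials by a monomial. Either neither of the two products is a configuration, or both are and the second is the unique successor of the first. In both cases $\chi$ vanishes on the difference. It also vanishes on the multiples of the accepting variables. Thus $\chi$ vanishes on the ideal, while $\chi(g_0)=1$. \qed
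\end{proof}

\begin{theorem}\label{thm:pspace}
Given $k$ and integer matrices $A_{ij}$, it is PSPACE-complete to decide whether $0$ is an eigenvalue of (\ref{D}). It remains PSPACE-hard for singular problems with entries in $\{0,\pm1\}$ and nonzero pairwise coprime characteristic polynomials, under either of the following restrictions:
\begin{enumerate}
\item[a)] all $n_i=2$ and the solutions of (\ref{W}) form the $\lambda_k$-axis,
\item[b)] all $n_i\le60$ and (\ref{W}) has no solutions.
\end{enumerate}
In both cases the reduction produces only positive and negative problems. Hence it is also PSPACE-hard to decide whether (\ref{D}) has any eigenvalue, and both hardness statements hold in generic coordinates and with condition b) of Definition~\ref{def:eig} omitted.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. Given $g_0,\ldots,g_r$ from Lemma~\ref{lem:tm}, form $F$ and $U$ as in Lemma~\ref{lem:alg}b). Their terms have coefficients $\pm1$ and degree at least two, so different terms are represented by different parameters. The problem $W[F,U]$ therefore has entries in $\{0,\pm1\}$, and it can be written down in polynomial time. By Lemma~\ref{lem:line} it satisfies a). By Theorem~\ref{thm:encode} it is negative if $g_0\in(g_1,\ldots,g_r)$ and positive otherwise. Since PSPACE is closed under complement, this proves hardness under a). For b) we use Theorem~\ref{thm:empty} instead. \qed
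\end{proof}

For $k=2$ the nullity of an operator determinant can be read off from the KCFs of its two rows \cite{Kosir}. Unless ${\rm P}={\rm PSPACE}$, no formula for general $k$ can be evaluated in polynomial time.

\begin{corollary}\label{cor:nullity}
The nullity of a $k\times k$ operator determinant of integer matrices can be computed in polynomial space. With $k$ part of the input, computing it is PSPACE-hard under polynomial-time reductions with two queries, even for $2\times2$ matrices with entries in $\{0,\pm1\}$.
\end{corollary}

\begin{proof}
The upper bound follows as in Lemma~\ref{lem:upper}. For the problems from Theorem~\ref{thm:pspace}a), both $\Delta_k$ and $\Delta_k-\Delta_0$ are operator determinants of the stated kind; the latter has the matrices $-A_{i0}-A_{ik}$ in its last column. By Theorem~\ref{thm:encode}, their nullities differ exactly when the problem is positive. \qed
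\end{proof}

The last theorem does not depend on any separation of complexity classes. The test may be chosen separately for each $k$, and its rule need not be computable.

\begin{theorem}\label{thm:rank}
Let $\ell\ge1$. Suppose that a rank test of degree $d$ and size $\sigma$ decides whether $0$ is an eigenvalue of (\ref{D}) for all singular problems with nonzero pairwise coprime characteristic polynomials in one of the following classes:
\begin{enumerate}
\item[a)] $k=37\ell+11$, all $n_i=2$, and the solutions form the $\lambda_k$-axis,
\item[b)] $k=37\ell+14$, the orders are $43,43,60,2,\ldots,2$, and there are no solutions.
\end{enumerate}
Then $d\sigma\ge2^\ell$.
\end{theorem}

\begin{proof}
Let $\zeta_1,\ldots,\zeta_\ell$ be distinct primes and let $\theta\in\CC$. In the algebra $\cA_{4\ell+1}$ with variables $\tau_0,\ldots,\tau_\ell$ and $a_i,b_i,c_i$, $i=1,\ldots,\ell$, let $J_\theta$ be the ideal generated by
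$$a_i\tau_i-a_i\tau_{i-1},\qquad b_i\tau_i-\zeta_ib_i\tau_{i-1},\qquad c_i-a_i-b_i\qquad(i=1,\ldots,\ell)$$
and $\tau_\ell-\theta\tau_0$. Put $g_0=\tau_0c_1\cdots c_\ell$. For $E\subseteq\{1,\ldots,\ell\}$ write $\zeta_E=\prod_{i\in E}\zeta_i$ and $M_E=\prod_{i\in E}b_i\prod_{i\notin E}a_i$. We claim that $g_0\notin J_\theta$ exactly when $\theta$ is one of the $2^\ell$ distinct numbers $\zeta_E$.

Modulo $J_\theta$ we have $g_0\equiv\sum_E\tau_0M_E$ and $\theta\tau_0M_E\equiv\tau_\ell M_E\equiv\zeta_E\tau_0M_E$. So $g_0\in J_\theta$ if $\theta$ differs from all $\zeta_E$. Now let $\theta=\zeta_E$. Grade the polynomial ring by the degrees in the $\ell+1$ groups of variables $\{\tau_0,\ldots,\tau_\ell\}$ and $\{a_i,b_i,c_i\}$. The generators are homogeneous, $g_0$ has degree $(1,\ldots,1)$, and no multiple of the square of a variable has this degree. If $g_0\in J_\theta$, then $g_0$ is therefore a combination of the generators already in the polynomial ring. But all generators vanish at the point
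$$(a_i,b_i)=\begin{cases}(0,1),&i\in E,\\(1,0),&i\notin E,\end{cases}\qquad c_i=1,\qquad\tau_i=\prod_{j\in E,\ j\le i}\zeta_j,$$
where $g_0=1$. This proves the claim.

Lemma~\ref{lem:alg}b), with $r=3\ell+1$, gives $F_\theta$ and $U$ in $m=7\ell+2$ variables. The polynomial $F_\theta$ has $4\ell$ cubic and $3\ell+2$ quadratic terms, and $U$ is a monomial of degree $4\ell+2$. Hence $\pi=15\ell+3$, and $W[F_\theta,U]$ has $37\ell+11$ parameters. Its entries are affine functions of $\theta$. It belongs to class a), and its union with (\ref{eq:G}) belongs to class b). By Theorems~\ref{thm:encode} and \ref{thm:empty}, both problems are positive for exactly $2^\ell$ values of $\theta$ and negative for all others.

Restrict the test to one of these two families. In a matrix with $c$ columns, a largest minor that is not identically zero has degree at most $dc$ in $\theta$. So outside a set of at most $d\sigma$ values of $\theta$ all ranks are constant, and so is the answer. This answer must be no, as only finitely many of the problems are positive. The exceptional set thus contains all numbers $\zeta_E$. \qed
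\end{proof}

In both classes $N=O(2^k)$, so Lemma~\ref{lem:upper} gives a test with $d\sigma=O(k^24^k)$. The least possible value of $d\sigma$ is therefore $2^{\Theta(k)}$. Within each of the two families in the proof all problems have the same characteristic polynomials, so the lower bound also holds for tests designed for one fixed list $p_1,\ldots,p_k$.

\section{Conclusion}

For two parameters and nonzero coprime characteristic polynomials, one can tell whether a point is an eigenvalue of (\ref{D}) in generic coordinates by evaluating two determinants \cite{KP}. When the number of parameters is unbounded, the same question is PSPACE-complete, and every rank test for it has exponential size or degree. This is so on a single line of solutions, and it is so when there are no finite solutions.

These bounds do not prevent the use of (\ref{D}) as a source of candidates, since a candidate is easily tested in (\ref{W}). They limit any theory that describes the candidates exactly. We have not tried to find the best constant in the exponent of Theorem~\ref{thm:rank}, and we do not know whether Theorem~\ref{thm:pspace}b) holds with $2\times2$ matrices only.

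\end{document}
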